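\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\JA}{\mathtt{JA}}
\newcommand{\av}{\mathtt{av}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Short Proof of the Representation Theorems for Actual Powers\\
over Two-Agent General Concurrent Game Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

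\begin{document}
\maketitle

\begin{abstract}
An actual power of a coalition is the exact set of outcomes left possible by
one of its available joint actions. Chen, Ju, and {\AA}gotnes characterized the
actual powers of all coalitions in two-agent general concurrent game frames,
for each of the eight classes obtained by requiring or not requiring seriality,
independence of agents, and determinism. Their proof builds a game at each
state in several rounds, using three levels of actions. We give a short,
self-contained proof of the same two-agent result, for all eight classes and
arbitrary sets of states. An action is a pair of sets of states, and the whole
frame is given by one formula involving symmetric difference. The construction
adapts a group argument that Ciardelli used for the powers of individual agents
in standard concurrent game frames.
\end{abstract}

\section{Introduction}

A \emph{concurrent game frame} records what groups of agents can do at each
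state, and where their actions may lead. These frames provide the semantics of
Coalition Logic~\cite{pauly} and of Alternating-time Temporal Logic~\cite{ahk}.

The abilities of a coalition can be read off a frame in two ways. Its
\emph{actual powers} are the outcome sets of its available actions, and its
\emph{alpha powers} are the supersets of those sets. Actual powers are the finer
notion, since they also tell us which outcomes an action leaves open. Either
notion turns a game frame into a neighborhood frame, and a \emph{representation
theorem} describes the neighborhood frames so obtained without mentioning
actions.

For alpha powers, such a theorem is due to Pauly~\cite{pauly}, with a correction
for infinite frames by Goranko, Jamroga, and Turrini~\cite{gjt}. For actual
powers, van Benthem, Bezhanishvili, and Enqvist~\cite{bbe} treated the
individual players of a two-player game. Ciardelli~\cite[Theorem~2.2]{ciardelli}
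treated the individual agents of a game with any finite number $k\geq 2$ of
agents. In these results the games are standard: they are \emph{serial},
\emph{independent}, and \emph{deterministic}.

\medskip

Li and Ju~\cite{liju1,liju2} made each of these three assumptions optional,
which gives eight classes of \emph{general} concurrent game frames. Chen, Ju,
and {\AA}gotnes~\cite{cja,cja-full} proved that, with two agents, each class is
represented by a class of neighborhood frames defined by simple conditions. The
standard case is essentially covered by the earlier results. In general, however,
the powers of the grand coalition are additional data, which the game must also
reproduce. The same authors study arbitrary finite sets of agents
in~\cite{cja-finite}, using other conditions, stated in terms of abstract action
profiles or of profiles of powers.

The hard direction of the two-agent theorem asks for a game with prescribed
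powers. The proof in~\cite{cja} works at one state at a time. It creates three
levels of actions, pairs them in six rounds so that each action gets enough
outcomes, and adds a further round to secure independence. It then checks that
the separately specified outcome functions fit together. We know of no other
proof that derives all eight cases from the same conditions.

In this paper, we replace that construction by a single formula. Agent $a$ plays
a pair $(X,U)$ of sets of states, and agent $b$ plays a pair $(Y,V)$. The sets
$X$ and $Y$ are the powers they wish to exercise. The outcome set is the
symmetric difference $U\sd V$ if this is a power of the grand coalition
contained in $X\cap Y$, and a default otherwise. Whatever $U$ is, $b$ can make
$U\sd V$ equal to any set $Z$, by playing $V=U\sd Z$; and $a$ can do the same
against $b$. Each action therefore has all the outcomes it needs from the start.
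No levels, rounds, or gluing of local games are needed, and we use none of the
auxiliary facts of~\cite{cja}.

The underlying device is Ciardelli's~\cite{ciardelli}. His agents each play a
neighborhood and a state. The states are multiplied in a group structure imposed
on the state set, and a default is used if the product falls outside one of the
chosen neighborhoods. A related device, a modular sum of the players' choices,
occurs in Pauly's proof~\cite{pauly}. What we add is that the group element can
be a \emph{candidate power of the grand coalition}, with the empty set as the
default when no candidate is acceptable. The first change handles
nondeterminism, and the second handles failures of independence and seriality.
The group also comes for free, as every power set is a group under $\sd$.

Sections~\ref{sec:prelim} and~\ref{sec:gcgf} recall the framework
of~\cite{cja}. Section~\ref{sec:rep} states the conditions on neighborhood
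frames and proves both directions of the theorem. Section~\ref{sec:conc}
concludes.

\section{Preliminaries}
\label{sec:prelim}

We work in set theory with the axiom of choice. Sets of states and of actions
may be infinite. We write $U\sd V=(U\setminus V)\cup(V\setminus U)$.

\subsection{Action frames and actual powers}

Fix a finite nonempty set $\AG$ of agents. A \textbf{coalition} is a subset of
$\AG$, and we abbreviate $\{a\}$ to $a$. Given a set $\AC$ of actions, a
\textbf{joint action} of a coalition $C$ is a function from $C$ to $\AC$. The set
of these is $\JA_C$; in particular, $\JA_\emptyset$ has exactly one element.

\begin{definition}[Action frames]
An \textbf{action frame} consists of nonempty sets $\ST$ of states and $\AC$ of
actions and, for each coalition $C$, an \textbf{availability function}
$\av_C:\ST\to\Pow(\JA_C)$ and an \textbf{outcome function}
$\out_C:\ST\times\JA_C\to\Pow(\ST)$. The set of \textbf{actual powers} of $C$ at
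$s$ is
\[
\EF_C(s)=\{\out_C(s,\sigma)\mid\sigma\in\av_C(s)\}.
\]
\end{definition}

\subsection{Representation by actual neighborhood frames}

\begin{definition}[Actual neighborhood frames]
An \textbf{actual neighborhood frame} consists of a nonempty set $\ST$ and a
function $\N_C:\ST\to\Pow(\Pow(\ST))$ for each coalition $C$. It
\textbf{$\AC$-represents} an action frame with the same states if $\N_C=\EF_C$
for every $C$.
\end{definition}

A class of actual neighborhood frames \textbf{$\AC$-represents} a class of action
frames if each member of the second class is represented by a member of the
first, and each member of the first represents a member of the second.
Following~\cite{cja}, we call these two directions \textbf{havingness} and
\textbf{enoughness}.

\section{General concurrent game frames and eight classes}
\label{sec:gcgf}

\begin{definition}[General concurrent game frames]
A \textbf{general concurrent game frame} is an action frame in which, for every
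state $s$, coalition $C$, and $\sigma\in\JA_C$,
\begin{gather}
\out_C(s,\sigma)=\bigcup\{\out_\AG(s,\rho)\mid\rho\in\JA_\AG,\ \rho|_C=\sigma\},
\tag{GCI}\\
\sigma\in\av_C(s)\iff\out_C(s,\sigma)\neq\emptyset.
\tag{ODA}
\end{gather}
\end{definition}

For $C=\AG$, condition (GCI) is vacuous. So \emph{any} function
$\out_\AG:\ST\times\JA_\AG\to\Pow(\ST)$ yields a general concurrent game frame:
take (GCI) and (ODA) as the definitions of the other functions. Also, by (ODA),
$\EF_C(s)$ is the set of nonempty values of $\out_C(s,\cdot)$.

\begin{definition}[Seriality, independence, and determinism]
A general concurrent game frame is
\begin{itemize}
\item \textbf{serial} if no set $\av_C(s)$ is empty;
\item \textbf{independent} if $\sigma\cup\tau\in\av_{C\cup D}(s)$ whenever
$C\cap D=\emptyset$, $\sigma\in\av_C(s)$, and $\tau\in\av_D(s)$;
\item \textbf{deterministic} if $\out_\AG(s,\rho)$ is a singleton whenever
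$\rho\in\av_\AG(s)$.
\end{itemize}
\end{definition}

We label these properties $\mathtt S$, $\mathtt I$, $\mathtt D$, and let $\ES$ be
the set of the eight combinations of labels. For $\XX\in\ES$, an
\textbf{$\XX$-frame} is a frame having at least the properties listed in $\XX$.

\section{Representing actual powers}
\label{sec:rep}

We first recall the neighborhood conditions of~\cite{cja}. We then prove
havingness for any finite set of agents, and enoughness for two agents.

\subsection{Eight classes of $\AC$-representative actual neighborhood frames}

\begin{definition}[$\AC$-representative frames]
An actual neighborhood frame is \textbf{$\AC$-representative} if the following
hold at every state $s$, for all coalitions $C\subseteq D$.
\begin{enumerate}
\item \textbf{Triviality of the empty coalition:} $\N_\emptyset(s)$ has at most
one member.
\item \textbf{Liveness:} every member of $\N_C(s)$ is nonempty.
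\item \textbf{Inclusion:} every member of $\N_D(s)$ is a subset of a member of
$\N_C(s)$.
\item \textbf{Decomposition:} every member of $\N_C(s)$ is a union of members of
$\N_D(s)$.
\end{enumerate}
\end{definition}

\begin{definition}[$\AC$-seriality, $\AC$-independence, and $\AC$-determinism]
An $\AC$-representative frame is
\begin{itemize}
\item \textbf{$\AC$-serial} if no set $\N_C(s)$ is empty;
\item \textbf{$\AC$-independent} if $X\cap Y$ has a subset in $\N_{C\cup D}(s)$
whenever $C\cap D=\emptyset$, $X\in\N_C(s)$, and $Y\in\N_D(s)$;
\item \textbf{$\AC$-deterministic} if all members of all the sets $\N_\AG(s)$ are
singletons.
\end{itemize}
\end{definition}

These properties carry the same three labels, and we speak of $\XX$-frames as
before.

\subsection{Representation theorems for actual powers}

The havingness direction is a direct check, much as in~\cite{cja}.

\begin{theorem}[Actual havingness theorem]
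\label{thm:having}
Let $\XX\in\ES$. An actual neighborhood frame that $\AC$-represents a general
concurrent game $\XX$-frame is an $\AC$-representative $\XX$-frame.
\end{theorem}

\begin{proof}
Fix a state and omit it from the notation. Let $C\subseteq D$ and
$\sigma\in\JA_C$. Grouping the terms of (GCI) by the value of $\rho|_D$ gives
\begin{equation}
\label{eq:group}
\out_C(\sigma)=\bigcup\{\out_D(\tau)\mid\tau\in\JA_D,\ \tau|_C=\sigma\}.
\end{equation}
Each $\N_C$ is the set of nonempty values of $\out_C$. This gives liveness, and
also triviality, as $\JA_\emptyset$ has one element. By~\eqref{eq:group}, a
nonempty set $\out_D(\tau)$ lies in $\out_C(\tau|_C)$, which is then nonempty too;
this is inclusion. Deleting the empty terms of~\eqref{eq:group} gives
decomposition.

Seriality and determinism transfer because $\N_C$ is the image of $\av_C$ under
$\out_C$. Suppose the game frame is independent, and let $\sigma$ and $\tau$ be
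available for disjoint coalitions $C$ and $D$. Then
$\out_{C\cup D}(\sigma\cup\tau)$ belongs to $\N_{C\cup D}$, and
by~\eqref{eq:group} it lies in $\out_C(\sigma)\cap\out_D(\tau)$. This is
$\AC$-independence.
\end{proof}

\begin{theorem}[Actual enoughness theorem]
\label{thm:enough}
Let $\AG$ consist of two agents $a$ and $b$, and let $\XX\in\ES$. For each
$\AC$-representative actual neighborhood $\XX$-frame, there is a general
concurrent game $\XX$-frame that it $\AC$-represents.
\end{theorem}

\begin{proof}
Let the given frame have states $\ST$ and neighborhood functions $\N_C$.

\paragraph{Construction of the game frame.}
Put $\AC=\Pow(\ST)\times\Pow(\ST)$. For $s\in\ST$ and $X,Y\subseteq\ST$, let
\[
M_s(X,Y)=\{Z\in\N_\AG(s)\mid X\in\N_a(s),\ Y\in\N_b(s),\ Z\subseteq X\cap Y\}.
\]
Choose a default $d_s(X,Y)\in M_s(X,Y)$ if this set is nonempty, and put
$d_s(X,Y)=\emptyset$ otherwise. When $a$ plays $(X,U)$ and $b$ plays $(Y,V)$, let
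\begin{equation}
\label{eq:game}
\out_\AG\bigl(s,((X,U),(Y,V))\bigr)=
\begin{cases}
U\sd V & \text{if } U\sd V\in M_s(X,Y),\\
d_s(X,Y) & \text{otherwise.}
\end{cases}
\end{equation}
With (GCI) and (ODA), this defines a general concurrent game frame. From now on,
fix $s$ and omit it.

\paragraph{The outcomes of one action.}
We claim that, for $X\in\N_a$ and any $U\subseteq\ST$,
\begin{equation}
\label{eq:row}
\{\out_\AG((X,U),\beta)\mid\beta\in\AC\}\setminus\{\emptyset\}
=\{Z\in\N_\AG\mid Z\subseteq X\}.
\end{equation}
A nonempty value of~\eqref{eq:game} belongs to $M(X,Y)$, which gives
``$\subseteq$''. Conversely, let $Z\in\N_\AG$ with $Z\subseteq X$. By liveness,
$Z\neq\emptyset$. By inclusion, $Z\subseteq Y$ for some $Y\in\N_b$, so
$Z\in M(X,Y)$. The reply $\beta=(Y,U\sd Z)$ then has outcome
$U\sd(U\sd Z)=Z$.

\paragraph{We show that $\EF_C=\N_C$ for all four coalitions.}
\begin{itemize}
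\item \textbf{The individual agents.} Let $X\in\N_a$. By decomposition, the union
of the right side of~\eqref{eq:row} is $X$. So $\out_a(X,U)=X$, which is nonempty
by liveness. If $X\notin\N_a$, then every $M(X,Y)$ is empty, so
$\out_a(X,U)=\emptyset$. Hence $\EF_a=\N_a$. The construction treats the two
agents alike, so $\EF_b=\N_b$.

\item \textbf{The grand coalition.} Every nonempty value of~\eqref{eq:game} is in
$\N_\AG$. Conversely, by inclusion each $Z\in\N_\AG$ lies in some $X\in\N_a$, so
it is such a value by~\eqref{eq:row}. Hence $\EF_\AG=\N_\AG$.

\item \textbf{The empty coalition.} By (GCI) and the previous item, its only joint
action has outcome $T=\bigcup\N_\AG$. If $\N_\emptyset$ is empty, then so is
$\N_\AG$, by inclusion; thus $T=\emptyset$ and $\EF_\emptyset$ is empty. Otherwise
$\N_\emptyset=\{W\}$ with $W\neq\emptyset$, by triviality and liveness. Inclusion
gives $T\subseteq W$ and decomposition gives $W\subseteq T$, so
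$\EF_\emptyset=\{W\}$.
\end{itemize}

\paragraph{We show that the game frame is an $\XX$-frame.}
Seriality and determinism transfer because $\N_C=\EF_C$ is the image of $\av_C$
under $\out_C$. Suppose the neighborhood frame is $\AC$-independent. The
independence condition is trivial when one of the two coalitions is empty, so let
$(X,U)$ be available for $a$ and $(Y,V)$ for $b$. As shown above, $X\in\N_a$ and
$Y\in\N_b$. By $\AC$-independence, $M(X,Y)$ is nonempty. The value
of~\eqref{eq:game} therefore belongs to $M(X,Y)$, and is nonempty by liveness. So
the joint action is available.
\end{proof}

The following example shows why an action needs more than its first component.

\begin{example}
Let $\ST=\{u,v\}$. At both states, let $\N_\emptyset=\N_a=\N_b=\{\ST\}$ and
$\N_\AG=\{\{u\},\{v\}\}$. One action per individual power would give a single
joint action, too few for the two powers of the grand coalition. In the frame
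constructed above, the available actions of each agent are the four pairs
$(\ST,U)$. With the default $\{u\}$, the outcome is $\{v\}$ if $U\sd V=\{v\}$, and
$\{u\}$ otherwise. Each action meets both outcomes, as required.
\end{example}

\paragraph{Remark.}
The action set depends only on $\ST$, and is finite when $\ST$ is. The axiom of
choice is used only to select the defaults, and nonempty defaults are used only
to verify independence. For the four classes that do not require independence,
one may therefore put $d_s(X,Y)=\emptyset$ throughout, and the proof needs no
choice.

\section{Concluding remarks}
\label{sec:conc}

Theorems~\ref{thm:having} and~\ref{thm:enough} together give the result of Chen,
Ju, and {\AA}gotnes: with two agents, for every $\XX\in\ES$, the general concurrent
game $\XX$-frames are $\AC$-represented by the $\AC$-representative actual
neighborhood $\XX$-frames. The same formula~\eqref{eq:game} serves all eight
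classes.

The restriction to two agents ensures that every coalition is empty, a singleton,
or the grand coalition. With three agents, the formula would also have to control
the powers of overlapping pairs. The four conditions are then no longer
sufficient~\cite{cja-full}, and we refer to~\cite{cja-finite} for what is known in
that setting.

\end{document}
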